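# A Sharp Logarithmic Threshold for Convergence of Slopes

Claude

*Autonomous unpublished manuscript*

For a lower semicontinuous proper convex function $f$ on a Banach space, let $\kappa(f)$ be the lower limit of $-\inf_{\|x\|\le R}f(x)/\log R$ as $R\to\infty$. We prove that if $\kappa(f)$ is finite and $g$ is another such function with the same slope, then the oscillation of $f-g$ is at most $4\kappa(f)$, and at most $2\kappa(f)$ in finite dimension. Neither universal constant can be lowered. We deduce that, in every Banach space and under a compactness type assumption, the epigraphical convergence of slopes is equivalent to the Painlevé-Kuratowski convergence of subdifferentials whenever the limit function satisfies $\kappa(f)=0$. In every space of dimension at least three, for a dense set of equivalent norms, this equivalence fails for some limit function minorized by $-\log(1+\|\cdot\|)$.

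*Keywords:* Convex function, slope, determination by slopes, convergence of subdifferentials, logarithmic decay.

*2020 Mathematics Subject Classification:* Primary: 49J52; secondary: 46B20, 49J45.

## 1. Introduction

A lower semicontinuous (lsc) proper convex function which is bounded from below is determined, up to an additive constant, by its slope $s_f(x)=d(0,\partial f(x))$. This was proved in Hilbert spaces in [2] (for $C^2$ functions) and [9], and in Banach spaces by Thibault and Zagrodny [14]; see also [4, 8]. Daniilidis, Salas and Tapia-García [5] obtained the corresponding slope version of Attouch's theorem in finite dimension.

Pérez-Aros, Thibault and Zagrodny then treated separable spaces [11] and Asplund spaces [10]. Under a compactness type assumption (CTA), and for $f$ bounded from below, they showed that $\partial f_k$ converges to $\partial f$ if and only if the slopes of $f_k$, computed in any given equivalent norm, epi-converge to the slope of $f$ [10, Theorem 4.10]. In [10, Theorem 4.9] the lower bound is expressed through the epi-limit $\psi$ of the slopes. One asks for points $c_k$ with $\psi(c_k)\to0$ such that the sums

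$$\Sigma_n:=\sum_{k=1}^{n-1}\big(\psi(c_k)+\psi(c_{k+1})\big)\|c_k-c_{k+1}\|\tag{1}$$

remain bounded.

Some restriction is needed, since $t\mapsto t$ and $t\mapsto -t$ have the same slope. To our knowledge, determination of convex functions unbounded from below has so far been obtained only for Hilbert norms. In that setting [6] shows that the slope and the Crandall-Pazy direction determine $C^{1,1}_{\rm loc}$ convex functions, as well as lsc convex functions for which this direction is attained.

The present paper finds exactly how far the lower bound in [10] can be relaxed when, as in [10], all equivalent norms are allowed and the dimension is at least three. The answer is given by

$$\kappa(f):=\liminf_{R\to\infty}\frac{-\inf\{f(x)\mid \|x\|\le R\}}{\log R}\in[0,+\infty].$$

Our main estimate says that lsc proper convex functions $f,g$ with $s_f=s_g$ and $\kappa(f)<\infty$ have the same domain, on which

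$$\operatorname{osc}(f-g):=\sup(f-g)-\inf(f-g)\le 4\,\kappa(f).\tag{2}$$

The constant $4$ is optimal in $c_0$. The best constant valid for all finite-dimensional spaces is $2$.

It follows that the two convergence theorems of [10] remain true with $\kappa(f)=0$ in place of boundedness from below, and with $\Sigma_n=o\big(\log(1/\psi(c_n))\big)$ along a subsequence in place of $\Sigma_n=O(1)$. The Asplund assumption can be dropped at the same time. In the other direction, $o$ cannot be replaced by $O$. Counterexamples exist for every polyhedral norm on $\mathbb R^3$, and hence for a dense set of norms on every Banach space of dimension at least three.

Section 2 collects the tools. Section 3 proves (2), and Section 4 derives the convergence theorems. Section 5 contains the examples showing optimality.

## 2. Slopes and Lipschitz envelopes

Throughout, $(E,\|\cdot\|)$ is a real Banach space with dual norm $\|\cdot\|_*$, and $\Gamma_0(E)$ is the set of lsc proper convex functions on $E$. The letter $C$ denotes constants independent of the running index or variable.

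The *slope* of $f\in\Gamma_0(E)$ is $s_f(x):=\inf\{\|x^*\|_*\mid x^*\in\partial f(x)\}$. When finite, this infimum is attained by weak\* compactness. The sum rule then gives, for every real $r\ge0$,

$$s_f(x)\le r\iff f(x)\le f(y)+r\|x-y\|\ \text{ for all }y\in E.\tag{3}$$

In particular $s_f$ is lsc. When an equivalent norm $|\!|\!|\cdot|\!|\!|$ is given, $t_f$ denotes the slope with respect to that norm. The number $\kappa(f)$ is the same for both norms.

We write $\psi_k\xrightarrow{e}\psi$ for epigraphical convergence. This means that, for each $x$, one has $\liminf\psi_k(x_k)\ge\psi(x)$ for every sequence $x_k\to x$ and $\psi_k(x_k)\to\psi(x)$ for some such sequence.

Painlevé-Kuratowski convergence $\partial f_k\xrightarrow{PK}\partial f$ means that the lower and upper limits $\operatorname{Li}\operatorname{gph}\partial f_k$ and $\operatorname{Ls}\operatorname{gph}\partial f_k$, taken in the norm topology of $E\times E^*$, both equal $\operatorname{gph}\partial f$.

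Bounded mixed convergence $\partial f_k\xrightarrow{b\mu}\partial f$ [10, Definition 2.4] is defined in the same way with the following two limits. The lower limit consists of the norm $\times$ weak\* limits of sequences $(a_k,a_k^*)\in\operatorname{gph}\partial f_k$. The upper limit consists of the pairs $(a,a^*)$ for which, along some subsequence, there are $(a_k,a_k^*)\in\operatorname{gph}\partial f_k$ such that $a_k\to a$ and $\{a_k^*\}$ is bounded with weak\* cluster point $a^*$.

The compactness type assumption of [10, 11] on a sequence $\{f_k\}$ in $\Gamma_0(E)$ is as follows.

**(CTA)** Let $(a,a^*)\in E\times E^*$, let $N\subset\mathbb N$ be infinite, and let $(b_k,b_k^*)\in\operatorname{gph}\partial f_k$, $k\in N$, be bounded with

$$\Delta(b_k,b_k^*):=\|b_k^*-a^*\|_*^2+\|b_k-a\|^2+2\langle b_k^*-a^*,b_k-a\rangle\longrightarrow0.\tag{4}$$

Then $\{b_k\}_{k\in N}$ has a norm convergent subsequence.

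The next result is known in arbitrary Banach spaces.

**Proposition 2.1.** [10, Proposition 2.6(a) and Theorem 3.1(a)] *Let $f,f_k\in\Gamma_0(E)$ and assume* (CTA). *For every equivalent norm,*

$$\partial f_k\xrightarrow{b\mu}\partial f\iff\partial f_k\xrightarrow{PK}\partial f\ \Longrightarrow\ t_{f_k}\xrightarrow{e}t_f.$$

We also use Rockafellar's theorems [12, 13]. Every nonempty cyclically monotone subset of $E\times E^*$ lies in $\operatorname{gph}\partial\phi$ for some $\phi\in\Gamma_0(E)$. For each $\phi\in\Gamma_0(E)$, the operator $\partial\phi$ is maximal monotone and determines $\phi$ up to a constant.

Ekeland's principle [7] is needed in the following form. If $h$ is lsc, proper and bounded from below on a complete metric space and $\delta>0$, then some point $x$ satisfies $h(x)\le\inf h+1$ and $h(x)\le h(u)+\delta\,d(u,x)$ for all $u$.

For $f\in\Gamma_0(E)$ and $r>0$ put

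$$P_rf(x):=\inf_{y\in E}\big(f(y)+r\|x-y\|\big),\qquad M_f(r):=-P_rf(0)=\sup_{y\in E}\big(-f(y)-r\|y\|\big).$$

The function $M_f$ is nonincreasing, and (3) yields

$$M_f(r)\le -f(x)+s_f(x)\|x\|\quad\text{whenever } s_f(x)\le r.\tag{5}$$

If $M_f(L)<\infty$, the Pasch-Hausdorff envelope $P_Lf$ is convex and is the greatest $L$-Lipschitz minorant of $f$. It increases pointwise to $f$ as $L\to\infty$.

**Lemma 2.2.** *If $M_f(L)<\infty$, then $s_{P_Lf}=\min\{s_f,L\}$, and $M_{P_Lf}(r)=M_f(r)$ for $0<r\le L$.*

**Proof.** The functions $f$ and $P_Lf$ have the same $L$-Lipschitz minorants, which gives the second assertion. Clearly $s_{P_Lf}\le L$.

Let $0\le r<L$. If $s_f(x)\le r$, then $f(x)-r\|\cdot-x\|\le P_Lf\le f$, so $s_{P_Lf}(x)\le r$. Conversely, suppose $s_{P_Lf}(x)\le r$. Then

$$P_Lf(x)\le f(y)+r\|x-y\|\quad\text{for all }y.$$

Hence a minimizing sequence $\{y_n\}$ in the definition of $P_Lf(x)$ satisfies $(L-r)\|x-y_n\|\to0$. Lower semicontinuity gives $f(x)\le P_Lf(x)$, and the displayed inequality then shows $s_f(x)\le r$. $\square$

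**Lemma 2.3.** *For $f\in\Gamma_0(E)$ and $q\in(0,1)$,*

$$\kappa(f)=\liminf_{r\downarrow0}\frac{M_f(r)}{\log(1/r)}=\liminf_{n\to\infty}\frac{M_f(q^n)}{n\log(1/q)}.$$

*In particular, if $\kappa(f)<\infty$, then $M_f$ is finite on $(0,\infty)$ and $\kappa(P_Lf)=\kappa(f)$ for all $L>0$.*

**Proof.** The second equality uses only the monotonicity of $M_f$.

Fix $R_0$ such that the ball of radius $R_0$ meets $\operatorname{dom}f$. The function $\mu(R):=-\inf_{\|x\|\le R}f(x)$ is finite, nondecreasing and concave on $[R_0,\infty)$. Since $\mu(R)\le M_f(1/R)+1$, the number $\kappa(f)$ is at most the middle term.

For the converse, let $\kappa(f)<c<\infty$. There are arbitrarily large $R$ with $\mu(R)\le c\log R$. For such $R$ large enough, $r:=(\log R)^2/R$ exceeds $(\mu(R)-\mu(R_0))/(R-R_0)$. Concavity gives $\mu(R')\le\mu(R)+r(R'-R)$ for $R'\ge R$, whence $M_f(r)\le\mu(R)\le c\log R$. It remains to note that $\log(1/r)/\log R\to1$.

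The last assertion follows from Lemma 2.2. $\square$

## 3. Determination by slopes under logarithmic decay

As in the bounded case [9, 14], the difference $f-g$ essentially does not increase along a descent of $f$. There is now no infimum at which the descents of $f$ and $g$ can be compared. Instead, we find a common scale at which both descents are short. The first lemma supplies one descent step; its use of Ekeland's principle is in the spirit of [8].

**Lemma 3.1.** *Let $f,g$ be Lipschitz convex functions on $E$ with $s_f=s_g$ and $\kappa(f)<\infty$. For $x\in E$ and $r,\varepsilon>0$ there is $x'\in E$ such that*

$$s_f(x')\le r,\qquad f(x')+r\|x'-x\|\le f(x)+\varepsilon,\qquad (f-g)(x')\le(f-g)(x)+\varepsilon.$$

**Proof.** The set $B:=\{u\mid f(u)+\frac r2\|u-x\|\le f(x)\}$ is bounded, because $f\ge-M_f(r/4)-\frac r4\|\cdot\|$. Choose $\theta\in(1/2,1)$ such that $(1-\theta)r\|u-x\|\le\varepsilon$ and $(1-\theta)|g(u)-g(x)|\le\varepsilon$ for all $u\in B$. The closed set

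$$K:=\{u\mid f(u)+\theta r\|u-x\|\le f(x),\ \ (f-\theta g)(u)\le(f-\theta g)(x)\}$$

contains $x$ and is contained in $B$. Each of its points satisfies the last two required inequalities. By Ekeland's principle there is $x'\in K$ with $f(x')\le f(u)+\theta r\|u-x'\|$ for all $u\in K$.

Suppose that $\sigma:=s_f(x')>r$. By (3), applied to $f$ and to $g$, some $u\in E$ satisfies

$$f(x')-f(u)>\theta\sigma\|u-x'\|\ge\max\big\{\theta r\|u-x'\|,\ \theta\,(g(x')-g(u))\big\}.$$

Then $u\in K$, and this contradicts the choice of $x'$. $\square$

**Lemma 3.2.** *Let $f,g$ be as in Lemma 3.1, and let $x\in E$, $q\in(0,1)$, $\varepsilon>0$. There is a sequence $\{x_n\}_{n\ge0}$ with $x_0=x$ such that, with*

$$a_n:=q^n\sum_{j=1}^n\|x_j-x_{j-1}\|,$$

*one has for all $n\ge1$*

$$s_f(x_n)\le q^n,\qquad (f-g)(x_n)\le(f-g)(x)+\varepsilon,\qquad q^n\|x_n\|\le a_n+q^n\|x\|,\tag{6}$$

$$(1-q)\sum_{j=1}^{n-1}a_j\le M_f(q^n)+C.\tag{7}$$

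**Proof.** Obtain $x_j$ from $x_{j-1}$ by Lemma 3.1, with $r=q^j$ and error $2^{-j}\varepsilon$. Then (6) is immediate. Since $q^j\|x_j-x_{j-1}\|=a_j-qa_{j-1}$ and $a_0=0$, summation gives

$$a_n+(1-q)\sum_{j=1}^{n-1}a_j\le f(x)-f(x_n)+\varepsilon\le f(x)+M_f(q^n)+a_n+\|x\|+\varepsilon.$$

Cancelling $a_n$ yields (7). $\square$

We can now prove the main estimate.

**Theorem 3.3.** *Let $E$ be a Banach space and let $f,g\in\Gamma_0(E)$ satisfy $s_f=s_g$ and $\kappa(f)<\infty$. Then $\operatorname{dom}f=\operatorname{dom}g$ and, on this set,*

$$\operatorname{osc}(f-g)\le4\,\kappa(f).$$

*If $\dim E<\infty$, then $\operatorname{osc}(f-g)\le2\,\kappa(f)$. In particular, $\kappa(f)=0$ implies that $f$ and $g$ differ by a constant.*

**Proof.** In Steps 1–3 we assume that $f$ and $g$ are Lipschitz on $E$. Put

$$\Lambda:=\liminf_{r\downarrow0}\frac{M_f(r)+M_g(r)}{\log(1/r)}.$$

By monotonicity, $\Lambda$ can be computed along $r=q^n$ for any $q\in(0,1)$.

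*Step 1: $\kappa(g)$ and $\Lambda$ are finite.* Take a sequence from Lemma 3.2 with $q=1/2$. By (5) and (6),

$$M_g(2^{-n})\le-g(x_n)+2^{-n}\|x_n\|\le-f(x_n)+a_n+C\le M_f(2^{-n})+2a_n+C.$$

By (7), $a_n\le2M_f(2^{-n-1})+C$. Thus $M_g(2^{-n})\le5M_f(2^{-n-1})+C$, and Lemma 2.3 gives $\kappa(g)\le5\kappa(f)$ and $\Lambda\le6\kappa(f)$.

*Step 2: the constant $4$.* Fix $x,y\in E$, $q\in(0,1)$ and $\varepsilon>0$. Let $x_n,a_n$ be given by Lemma 3.2 for the pair $(f,g)$ and the point $x$. By Step 1 the lemma also applies to the pair $(g,f)$ and the point $y$; call the resulting sequences $y_n,b_n$. Adding the two inequalities (7) and dividing by $n$, we get

$$\ell:=\liminf_{n\to\infty}(a_n+b_n)\le\liminf_{n\to\infty}\frac1n\sum_{j=1}^{n-1}(a_j+b_j)\le\frac{\log(1/q)}{1-q}\,\Lambda.\tag{8}$$

By (6),

$$(f-g)(y)-(f-g)(x)\le\big[f(y_n)-f(x_n)\big]+\big[g(x_n)-g(y_n)\big]+2\varepsilon.\tag{9}$$

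Since $s_f(y_n)\le q^n$ and $s_g(x_n)\le q^n$, each bracket is at most $q^n\|x_n-y_n\|\le a_n+b_n+o(1)$. The left side of (9) is therefore at most $2\ell+2\varepsilon$. Using (8) and letting $\varepsilon\downarrow0$ and $q\uparrow1$, we obtain $\operatorname{osc}(f-g)\le2\Lambda$.

In particular $f-g$ is bounded, and hence so is $M_f-M_g$. Consequently $\Lambda=2\kappa(f)$, and $\operatorname{osc}(f-g)\le4\kappa(f)$.

*Step 3: the constant $2$.* Assume $\dim E<\infty$, and restrict $n$ to a subsequence along which $a_n+b_n\to\ell$. Then $q^n\|y_n\|$ is bounded, and $f(y_n)\le f(0)+q^n\|y_n\|$ is bounded from above. Choose $y_n^*\in\partial f(y_n)$ with $\|y_n^*\|_*\le q^n$. We claim that $\limsup\langle y_n^*,y_n\rangle\le0$ along a further subsequence.

This is clear if $\{y_n\}$ is bounded. Otherwise we may assume that $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to d$. For any $z^*\in\partial f(z)$, dividing $\langle z^*,y_n-z\rangle\le f(y_n)-f(z)$ by $\|y_n\|$ and passing to the limit gives $\langle z^*,d\rangle\le0$. This applies to each $y_n^*$, so

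$$\langle y_n^*,y_n\rangle\le q^n\|y_n\|\,\Big\|\frac{y_n}{\|y_n\|}-d\Big\|\longrightarrow0,$$

which proves the claim. It follows that

$$f(y_n)-f(x_n)\le\langle y_n^*,y_n-x_n\rangle\le a_n+o(1).$$

After another extraction, the same argument gives $g(x_n)-g(y_n)\le b_n+o(1)$. The left side of (9) is thus at most $\ell+2\varepsilon$. As before, $\operatorname{osc}(f-g)\le\Lambda=2\kappa(f)$.

*Step 4: the general case.* Lemma 3.1 for the pair $(P_1f,P_1f)$, together with Lemma 2.2, gives a point at which $s_g=s_f\le1/2$. By (5), $M_g(L)<\infty$ for $L\ge1$. By Lemmas 2.2 and 2.3, the functions $P_Lf$ and $P_Lg$ have the same slope and $\kappa(P_Lf)=\kappa(f)$. Applying the Lipschitz case to them and letting $L\to\infty$, we find

$$f(y)+g(x)\le f(x)+g(y)+4\kappa(f)\quad\text{for all }x,y\in E,$$

with $2$ in place of $4$ if $\dim E<\infty$. This gives both the equality of the domains and the estimate. $\square$

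Boundedness from below can be read from the slope [10, Proposition 2.8], and the same is true of the condition $\kappa(f)=0$. For $\psi:E\to[0,+\infty]$, and with $\Sigma_n$ as in (1), consider the following condition.

**(L)** There is a sequence $\{c_k\}$ in $\operatorname{dom}\psi$ such that

$$\psi(c_n)\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\Sigma_n}{\log(1/\psi(c_n))}=0.$$

The quotient is read as $0$ when $\psi(c_n)=0$. Condition (L) is unchanged if an equivalent norm is used in (1).

**Proposition 3.4.** *Let $f\in\Gamma_0(E)$ and $\psi=s_f$.*

(a) *If $\kappa(f)<\infty$, there is a sequence $\{c_n\}$ with $\psi(c_n)\le2^{-n}$ and $\Sigma_n\le6M_f(2^{-n-1})+C$.*

(b) *The function $\psi$ satisfies* (L) *if and only if $\kappa(f)=0$.*

**Proof.** (a) Apply Lemma 3.2 to $(P_1f,P_1f)$ with $q=1/2$, and put $c_n:=x_n$ for $n\ge1$. By Lemma 2.2, $\psi(c_n)\le2^{-n}$. The $k$-th term of (1) is then at most $3a_{k+1}$, and (7) gives the bound.

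(b) If $\kappa(f)=0$, then (L) follows from (a) and Lemma 2.3.

Conversely, let $\{c_k\}$ be as in (L) and put $\sigma_k:=\psi(c_k)$. If some $\sigma_k$ vanishes, then $f$ has a minimum and $\kappa(f)=0$. Otherwise, given $n$, choose $m\le n$ with $\sigma_m=\min_{k\le n}\sigma_k$. By (3) and the choice of $m$,

$$-f(c_m)\le-f(c_1)+\sum_{k<m}\sigma_k\|c_k-c_{k+1}\|,\qquad \sigma_m\|c_m\|\le\sigma_1\|c_1\|+\sum_{k<m}\sigma_{k+1}\|c_k-c_{k+1}\|.$$

Hence (5) gives $M_f(\sigma_n)\le\Sigma_n+C$, and $\kappa(f)=0$ by Lemma 2.3. $\square$

## 4. Convergence of subdifferentials and slopes in general Banach spaces

By [10, Proposition 2.6(b)], a bounded mixed limit of subdifferentials is a subdifferential under (CTA). Earlier, [1] used compactness to preserve maximal monotonicity under graph convergence. We need a version of this fact along ultrafilters. It removes the need to extract convergent subsequences of graphs, and so neither separability nor separable reduction is required.

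Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Denote by $A_{\mathcal U}$ the set of pairs $(a,a^*)$ for which there are $N\in\mathcal U$ and a bounded family $(a_k,a_k^*)\in\operatorname{gph}\partial f_k$, $k\in N$, such that $a_k\to a$ in norm and $a_k^*\to a^*$ weak\* along $\mathcal U$.

**Lemma 4.1.** *Assume* (CTA) *and $A_{\mathcal U}\ne\emptyset$. Then $A_{\mathcal U}=\operatorname{gph}\partial\phi$ for some $\phi\in\Gamma_0(E)$, and for the norm distance in $E\times E^*$,*

$$\lim_{\mathcal U}d\big((a,a^*),\operatorname{gph}\partial f_k\big)=0\quad\text{for all }(a,a^*)\in A_{\mathcal U}.\tag{10}$$

**Proof.** The duality pairing is norm $\times$ weak\* continuous on bounded sets. Hence $A_{\mathcal U}$ is cyclically monotone, and $A_{\mathcal U}\subset\operatorname{gph}\partial\phi$ for some $\phi\in\Gamma_0(E)$. Fix $(a,a^*)\in\operatorname{gph}\partial\phi$ and define $\Delta$ by (4).

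For each $k$ there is $(b_k,b_k^*)\in\operatorname{gph}\partial f_k$ with $\Delta(b_k,b_k^*)\le1/k$. To recall this standard fact, apply Ekeland's principle and the sum rule to the coercive function $f_k-a^*+\frac12\|\cdot-a\|^2$. For each $\delta>0$ they give a point $b$ in a bounded set independent of $\delta$, and functionals $b^*\in\partial f_k(b)$ and $w^*$, such that

$$\|w^*\|_*^2=\|b-a\|^2=\langle w^*,b-a\rangle,\qquad\|b^*-a^*+w^*\|_*\le\delta.$$

Then $\Delta(b,b^*)\le4\delta\|b-a\|+\delta^2$, which tends to $0$ with $\delta$.

Since $A_{\mathcal U}\neq\emptyset$, there is a bounded family $(z_k,z_k^*)\in\operatorname{gph}\partial f_k$ indexed by some $N\in\mathcal U$. From $\langle b_k^*-z_k^*,b_k-z_k\rangle\ge0$ we get

$$\langle b_k^*-a^*,b_k-a\rangle\ge-C\big(1+\|b_k-a\|+\|b_k^*-a^*\|_*\big),\qquad k\in N.$$

Together with $\Delta(b_k,b_k^*)\le1$, this shows that $\{(b_k,b_k^*)\}_{k\in N}$ is bounded. By (CTA), the set $\{b_k\mid k\in N\}$ is relatively compact. So $(b_k,b_k^*)$ has a norm $\times$ weak\* limit $(b,b^*)\in A_{\mathcal U}$ along $\mathcal U$. By monotonicity of $\partial\phi$,

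$$\lim_{\mathcal U}\big(\|b_k^*-a^*\|_*^2+\|b_k-a\|^2\big)=-2\langle b^*-a^*,b-a\rangle\le0.$$

This proves both $(a,a^*)\in A_{\mathcal U}$ and (10). $\square$

The first convergence theorem requires no knowledge of the limit function.

**Theorem 4.2.** *Let $(E,\|\cdot\|)$ be a Banach space and let $\{f_k\}$ be a sequence in $\Gamma_0(E)$ satisfying* (CTA). *Let $|\!|\!|\cdot|\!|\!|$ be any equivalent norm. Suppose that $t_{f_k}\xrightarrow{e}\psi$ and that $\psi$ satisfies* (L). *Then there is $f\in\Gamma_0(E)$ with $\kappa(f)=0$ such that*

$$\psi=t_f,\qquad\partial f_k\xrightarrow{PK}\partial f,\qquad\partial f_k\xrightarrow{b\mu}\partial f.$$

**Proof.** Fix a free ultrafilter $\mathcal U$. If $\psi(x)<\infty$, there are $x_k\to x$ and, for large $k$, subgradients $x_k^*\in\partial f_k(x_k)$ with $|\!|\!|x_k^*|\!|\!|_*\to\psi(x)$. Their weak\* limit $x^*$ along $\mathcal U$ satisfies $(x,x^*)\in A_{\mathcal U}$ and $|\!|\!|x^*|\!|\!|_*\le\psi(x)$. Since $\operatorname{dom}\psi\ne\emptyset$, Lemma 4.1 gives $A_{\mathcal U}=\operatorname{gph}\partial\phi_{\mathcal U}$ for some $\phi_{\mathcal U}\in\Gamma_0(E)$, and $t_{\phi_{\mathcal U}}\le\psi$.

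Conversely, by (10), each $(x,x^*)\in A_{\mathcal U}$ is a norm limit of points of $\operatorname{gph}\partial f_k$ along a subsequence. Thus $\psi(x)\le|\!|\!|x^*|\!|\!|_*$, and so $t_{\phi_{\mathcal U}}=\psi$.

By Proposition 3.4, $\kappa(\phi_{\mathcal U})=0$. By Theorem 3.3, the functions $\phi_{\mathcal U}$ associated with the various ultrafilters differ by constants. Let $f$ be one of them. For $(a,a^*)\in\operatorname{gph}\partial f$, relation (10) holds for every free ultrafilter, and hence as an ordinary limit. Thus $\operatorname{gph}\partial f\subset\operatorname{Li}\operatorname{gph}\partial f_k$.

Every point of $\operatorname{Ls}\operatorname{gph}\partial f_k$ belongs to some $A_{\mathcal U}$, that is, to $\operatorname{gph}\partial f$. This proves the Painlevé-Kuratowski convergence, and Proposition 2.1 gives the bounded mixed convergence. $\square$

**Theorem 4.3.** *Let $(E,\|\cdot\|)$ be a Banach space and let $\{f_k\}$ be a sequence in $\Gamma_0(E)$ satisfying* (CTA). *Let $|\!|\!|\cdot|\!|\!|$ be any equivalent norm, and let $f\in\Gamma_0(E)$ satisfy $\kappa(f)=0$. The following are equivalent:*

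$$\text{(a) }\ \partial f_k\xrightarrow{PK}\partial f;\qquad\text{(b) }\ \partial f_k\xrightarrow{b\mu}\partial f;\qquad\text{(c) }\ t_{f_k}\xrightarrow{e}t_f.$$

**Proof.** By Proposition 2.1, only (c)$\Rightarrow$(a) needs proof. By Proposition 3.4, $t_f$ satisfies (L). Theorem 4.2 gives $\phi\in\Gamma_0(E)$ with $t_\phi=t_f$ and $\partial f_k\xrightarrow{PK}\partial\phi$. Finally, $\partial\phi=\partial f$ by Theorem 3.3. $\square$

## 5. Optimality of the logarithmic threshold

All the examples come from one construction. We prescribe a step function with convex sublevel sets and realize it as the slope of several value functions, which differ in their cost at infinity. Value functions and calibrations are classical tools for the eikonal equation. The related principle that a convex slope forces convexity of the function appears, for functions bounded from below, in [2, 3].

Fix $\tau>1$ and unit vectors $u_i,v_i\in E$, $i\in\mathbb Z$. Put

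$$x_j:=\sum_{i\le j}\tau^iu_i,\qquad y_j:=\sum_{i\le j}\tau^iv_i,$$

and define nested closed convex sets by

$$K_0:=E,\qquad K_j:=\overline{\operatorname{co}}\,\{x_i,y_i\mid i\ge j\}\quad(j\ge1).$$

**Definition 5.1.** A *calibration of level $D\in\mathbb R$* is a sequence $\{p_j\}_{j\ge1}$ in $E^*$ such that, for every $j\ge1$:

(C1) $\|p_j\|_*=\langle p_j,u_j\rangle=\langle p_j,v_j\rangle=1$;

(C2) $\sum_{l\ge1}\tau^{-l}\langle p_j,u_{j-l}-v_{j-l}\rangle=D$;

(C3) $\tau p_j-p_{j+1}$ is nonnegative at $u_i$ and at $v_i$ for all $i>j$.

**Proposition 5.2.** *If a calibration of level $D$ exists, then there is a Lipschitz convex function $F_D:E\to\mathbb R$ such that:*

(a) *$F_D(x_0)=0$ and $F_D(y_0)=D$;*

(b) *$F_D\ge-\log(1+\|\cdot\|)/\log\tau-C$, and $\kappa(F_D)=1/\log\tau$;*

(c) *$\bigcap_jK_j=\emptyset$, and $s_{F_D}=\tau^{-j}$ on $K_{j-1}\setminus K_j$ for every $j\ge1$.*

*In particular, the slope of $F_D$ does not depend on $D$.*

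**Proof.** Consider the affine functions $\alpha_j(z):=-j-\tau^{-j}\langle p_j,z-x_j\rangle$, $j\ge1$. By (C1) and (C2),

$$\alpha_j(x_i)=-i\quad\text{and}\quad\alpha_j(y_i)=D-i\qquad\text{for }i\in\{j-1,j\}.\tag{11}$$

Thus $\alpha_{j+1}-\alpha_j$ vanishes at $x_j$ and $y_j$. Its linear part is $\tau^{-j-1}(\tau p_j-p_{j+1})$, so (C3) gives

$$\alpha_j\le\alpha_{j+1}\quad\text{on }K_j.\tag{12}$$

For $j\ge1$ and $z\in E$ define

$$h_j(z):=\inf\Big\{\lambda D-(j-1)+\sum_{i\ge j}\big(\tau^{-i}\|z_i-z_{i-1}\|-1\big)\Big\}.\tag{13}$$

The infimum is taken over all $\lambda\in[0,1]$ and all sequences $\{z_i\}_{i\ge j-1}$ such that

$$z_{j-1}=z,\qquad z_i\in K_i\ \text{ for }i\ge j,\qquad z_i=(1-\lambda)x_i+\lambda y_i\ \text{ for all large }i.$$

By (C1), $\|(1-\lambda)u_i+\lambda v_i\|=1$ for $i\geq1$, so the sum in (13) has finitely many nonzero terms.

For an admissible sequence and $i\ge j$, (12) gives

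$$\tau^{-i}\|z_i-z_{i-1}\|\ge\alpha_i(z_{i-1})-\alpha_i(z_i)\ge\alpha_i(z_{i-1})-\alpha_{i+1}(z_i).$$

For large $n$ we have $\alpha_{n+1}(z_n)=\lambda D-n$ by (11). Summing over $j\le i\le n$ therefore yields $h_j\ge\alpha_j$. In particular $h_j$ is finite. It is convex, because the admissible triples $(z,\lambda,\{z_i\})$ form a convex set on which the cost in (13) is convex. The sequences $z_i=x_i$ and $z_i=y_i$ attain the lower bound, so

$$h_j(x_{j-1})=-(j-1),\qquad h_j(y_{j-1})=D-(j-1).\tag{14}$$

Separating the first term of the sum in (13), we obtain

$$h_j(z)=\inf_{w\in K_j}\big(\tau^{-j}\|w-z\|+h_{j+1}(w)\big).\tag{15}$$

Hence each $h_j$ is $\tau^{-j}$-Lipschitz. Since $h_{j+1}$ is then also $\tau^{-j}$-Lipschitz, (15) shows that $h_j\ge h_{j+1}$, with equality on $K_j$. Set $F_D:=h_1$. Then

$$F_D\ge h_j\ge\alpha_j\ \text{ on }E,\qquad F_D=h_j\ \text{ on }K_{j-1}.\tag{16}$$

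Assertion (a) is (14) with $j=1$.

For (b), note that $\|x_j\|\le\tau^{j+1}/(\tau-1)$. So (16) gives $F_D(z)\ge-j-\tau^{-j}\|z\|-C$ for every $j\ge1$. Taking the least $j\ge1$ with $\tau^j\ge1+\|z\|$ gives the stated minorant. Since $F_D(x_j)=-j$ by (14) and (16), we get $\kappa(F_D)=1/\log\tau$.

For (c), relations (16) and (3) show that $s_{F_D}\le\tau^{-j}$ on $K_{j-1}$. A point of $\bigcap_jK_j$ would therefore minimize $F_D$, which is unbounded from below. So this intersection is empty.

Finally, let $z\in K_{j-1}\setminus K_j$, and put $\delta:=d(z,K_j)>0$. By (15) and (16), for each $\varepsilon>0$ some $w\in K_j$ satisfies

$$F_D(z)-F_D(w)\ge\tau^{-j}\|w-z\|-\varepsilon\ge(\tau^{-j}-\varepsilon/\delta)\|w-z\|.$$

Hence $s_{F_D}(z)\ge\tau^{-j}$. $\square$

It remains to find vectors $u_i,v_i$ which admit calibrations of two different levels. In dimension three, we let them travel around a facet of the unit ball, one vertex apart.

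**Theorem 5.3.** *Suppose that $E$ has a three-dimensional subspace $V$ whose unit ball is a polytope. Then there are Lipschitz convex functions $f,g:E\to\mathbb R$ such that*

$$s_f=s_g,\qquad f,g\ge-\log(1+\|\cdot\|),\qquad f-g\ \text{ is not constant}.$$

*This applies, with their usual norms, to $\ell_1^n$ and $\ell_\infty^n$ for $n\ge3$, and to $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$.*

**Proof.** Let $Q$ be a facet of the unit ball of $V$, and let $p\in V^*$ be the norm-one functional equal to $1$ on $Q$. List the vertices of the polygon $Q$ in cyclic order as a periodic sequence $\{e_i\}_{i\in\mathbb Z}$. Put $u_i:=e_{i+1}$ and $v_i:=e_i$.

Three consecutive vertices are linearly independent, so we may define $\nu_j\in V^*$ by

$$\langle \nu_j,e_{j-1}\rangle=1,\qquad\langle \nu_j,e_j\rangle=\langle \nu_j,e_{j+1}\rangle=0.$$

Since $[e_j,e_{j+1}]$ is an edge of $Q$, we have $\nu_j\ge0$ on $Q$. The numbers

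$$\gamma_j:=\sum_{l\ge1}\tau^{-l}\langle \nu_j,e_{j-l}-e_{j-l+1}\rangle=\tau^{-1}+O(\tau^{-2})\qquad(\tau\to\infty)$$

are periodic in $j$. Fix $\tau>1$ so large that all of them are positive.

For $D\ge0$ put $p_j:=p-(D/\gamma_j)\nu_j$. This sequence is periodic, it satisfies (C2), and $\langle p_j,u_j\rangle=\langle p_j,v_j\rangle=1$. We have $p_j\le1$ on $Q$, while $p<1$ at the finitely many vertices of the ball of $V$ outside $Q$. Hence every $p_j$ has norm one when $D$ is small. Moreover, $\tau p_j-p_{j+1}=\tau-1+O(D)$ on $Q$, so (C3) holds when $D$ is small.

Norm-preserving extensions of the $p_j$ to $E$ thus give calibrations of level $0$ and of some level $D>0$. By Proposition 5.2, we may take $f=(\log\tau)F_0+C$ and $g=(\log\tau)F_D+C$. $\square$

For instance, in $\ell_1^3$ one can take the canonical basis with indices modulo $3$, and $\tau=2$. The functionals $p_j=(1,1,1)$ and $p_j=(1,1,1)-\frac12e_{j-1}^*$ are calibrations of levels $0$ and $1/7$.

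We now show that the hypotheses (L) and $\kappa(f)=0$ of Section 4 are sharp.

**Theorem 5.4.** *Let $\dim E\ge3$ and $\varepsilon>0$. There is a norm with $\|\cdot\|\le|\!|\!|\cdot|\!|\!|\le(1+\varepsilon)\|\cdot\|$ such that, for every $\beta>0$, there are $f,f_k\in\Gamma_0(E)$ with the following properties:*

(a) *the domains of all $f_k$ lie in one three-dimensional subspace, so* (CTA) *holds;*

(b) *$t_{f_k}=t_f$ for all $k$, so $t_{f_k}\xrightarrow{e}\psi:=t_f$;*

(c) *$f\ge-\beta\log(1+\|\cdot\|)$, and some sequence $\{c_k\}$ in $\operatorname{dom}\psi$ satisfies*

$$\psi(c_n)\to0,\qquad\limsup_{n\to\infty}\frac{\Sigma_n}{\log(1/\psi(c_n))}\le6\beta;$$

(d) *$\{\partial f_k\}$ converges neither in the Painlevé-Kuratowski sense nor in the bounded mixed way.*

**Proof.** Fix a three-dimensional subspace $V$. By compactness of its unit sphere, there are $z_1^*,\dots,z_m^*$ in the unit ball of $E^*$ with $(1+\varepsilon)\max_i|\langle z_i^*,\cdot\rangle|\ge\|\cdot\|$ on $V$. The norm

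$$|\!|\!|x|\!|\!|:=\max\Big\{\|x\|,\ (1+\varepsilon)\max_i|\langle z_i^*,x\rangle|\Big\}$$

is polyhedral on $V$. Take the two functions given by Theorem 5.3 on $(V,|\!|\!|\cdot|\!|\!|)$, multiply them by $\beta$, add $\beta\log(1+\varepsilon)$, and extend them by $+\infty$ outside $V$. We obtain $f,g\in\Gamma_0(E)$ with $f\ge-\beta\log(1+\|\cdot\|)$ and, by (3), with $t_f=t_g$.

Let $f_k:=f$ for even $k$ and $f_k:=g$ for odd $k$. Then (a) and (b) hold. Since $M_f(r)\le\beta\log(1/r)+C$ for $r\le1$, in either norm, Proposition 3.4(a) gives (c).

For both notions of convergence, the lower limit of the graphs is contained in $\operatorname{gph}\partial f\cap\operatorname{gph}\partial g$, and the upper limit contains $\operatorname{gph}\partial f\cup\operatorname{gph}\partial g$. These two sets differ, because $f$ and $g$ do not differ by a constant. This proves (d). $\square$

**Corollary 5.5.** *Let $E$ be a Banach space with $\dim E\ge3$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent:*

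(a) *for every equivalent norm, every sequence $\{f_k\}$ in $\Gamma_0(E)$ satisfying* (CTA), *and every $f\in\Gamma_0(E)$ such that $f+\omega(\|\cdot\|)$ is bounded from below,*

$$t_{f_k}\xrightarrow{e}t_f\ \Longrightarrow\ \partial f_k\xrightarrow{PK}\partial f;$$

(b) $\displaystyle\liminf_{R\to\infty}\omega(R)/\log R=0$.

**Proof.** Under (b), every such $f$ has $\kappa(f)=0$, and Theorem 4.3 applies. If (b) fails, then $\omega(R)\ge\beta\log(1+R)-C$ for some $\beta>0$, and Theorem 5.4 contradicts (a). $\square$

Finally, the same construction shows that the constants of Theorem 3.3 are optimal.

**Theorem 5.6.** (a) *For every $c<4$ there are Lipschitz convex functions $f,g$ on $c_0$, with its usual norm, such that $s_f=s_g$, $0<\kappa(f)<\infty$ and $\operatorname{osc}(f-g)>c\,\kappa(f)$.*

(b) *For every $c<2$ the same holds on $\ell_1^{2n}$ for all sufficiently large $n$.*

**Proof.** Suppose that calibrations of levels $D$ and $-D$ exist for the same $\tau$ and the same vectors $u_i,v_i$. By Proposition 5.2, $f:=F_D$ and $g:=F_{-D}$ have the same slope, and

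$$\operatorname{osc}(f-g)\ge2D=(2D\log\tau)\,\kappa(f).\tag{17}$$

(a) Realize $c_0$ as $c_0(\mathbb Z\times\{-1,1\})$. Fix $0<\rho<1<\tau$ and define unit vectors by

$$u_i(j,\sigma):=\begin{cases}\tau^{\,j-i}&\text{if }j\le i,\\ \sigma\rho^{\,j-i}&\text{if }j>i,\end{cases}\qquad v_i(j,\sigma):=u_i(j,-\sigma).$$

For fixed $\sigma\in\{-1,1\}$, let $p_j$ be evaluation at $(j,\sigma)$. Then (C1) holds, and $\tau p_j-p_{j+1}$ vanishes at $u_i$ and $v_i$ for $i>j$. The sum in (C2) equals

$$2\sigma\sum_{l\ge1}(\rho/\tau)^l=\frac{2\sigma\rho}{\tau-\rho}.$$

The factor in (17) is therefore $4\rho\log\tau/(\tau-\rho)$. It tends to $4$ when first $\rho\uparrow1$ and then $\tau\downarrow1$.

(b) Let $u_1,\dots,u_n,v_1,\dots,v_n$ be the canonical basis of $\ell_1^{2n}$, and extend both families $n$-periodically to $\mathbb Z$. For $\tau>1$ define $p_j$ by

$$\langle p_j,u_i\rangle=1\ \text{ for all }i,\qquad\langle p_j,v_i\rangle=\tau^{\,j-i}\ \text{ for }j\le i<j+n.$$

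Then (C1) holds. The functional $\tau p_j-p_{j+1}$ equals $\tau-1$ at each $u_i$, equals $\tau-\tau^{1-n}$ at $v_j$, and vanishes at the other basis vectors. So (C3) holds. The sum in (C2) is

$$D_n:=\sum_{l\ge1}\tau^{-l}\big(1-\langle p_j,v_{j-l}\rangle\big),$$

which does not depend on $j$. Since $\langle p_j,v_{j-l}\rangle=\tau^{\,l-n}$ for $1\le l\le n$, dominated convergence gives $D_n\to1/(\tau-1)$.

Exchanging the roles of $u_i$ and $v_i$ in the definition of $p_j$ gives a calibration of level $-D_n$. The factor in (17) thus tends to $2\log\tau/(\tau-1)$ as $n\to\infty$, and this tends to $2$ as $\tau\downarrow1$. $\square$

**Remark 5.7.** The sequence in Theorem 5.4 also satisfies the stronger assumption (SCTA) of [10], which is (CTA) with requirement (4) deleted. Strengthening (CTA) in this way therefore does not move the threshold.

The optimality in Corollary 5.5 concerns statements valid for all equivalent norms, in dimension at least three. Our construction uses segments in the unit sphere, and it does not decide whether a faster decay is admissible for a prescribed strictly convex norm, such as that of $\ell_p$ with $1<p<\infty$.
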